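# A Short Proof That the Generalized Unitarily Invariant Gauge Equals the Spectral Penalty

Claude

*Autonomous unpublished manuscript*

***Abstract*—The generalized unitarily invariant gauge (GUIG) of a matrix is the least cost of writing it as a sum of rank-one terms, where a term of norm $t$ costs $g(t)$. Jia, Feng, Wang and Zhang showed that the singular value decomposition (SVD) is optimal when $g$ is concave and nondecreasing and $g(e^t)$ is convex. Earlier proofs rely on majorization theorems or on the subadditivity of concave spectral functions. We give a proof that needs only the SVD and the scalar Jensen inequality. After a change of coordinates, the two factors of a decomposition are averaged, and the orthogonal polar factor of the average supplies the weights in Jensen's inequality. The convexity of $g(e^t)$ is not used, and the rank function and the logarithm need no separate treatment. The bi-linear form of the gauge and the subadditivity inequality follow in a few lines.**

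***Index Terms*—Gauge function, Concave spectral penalty, Polar decomposition, Rank-one decomposition, Rotfel'd inequality.**

## I. Introduction

Low-rank matrix recovery often penalizes a matrix $X$ by a spectral function $\sum_j g(\sigma_j(X))$. Suitable choices of $g$ give the rank, the nuclear norm, the $p$th power of the Schatten-$p$ quasi norm and the logsum penalty. Singular values are costly to compute, so it is useful to express such a penalty through the columns of a factorization $X=UV^T$. For the nuclear norm such an expression is classical [1].

Jia *et al.* [2] treated general penalties by introducing the GUIG function $G_g(X)$, the infimum of $\sum_i g(|\lambda_i|)$ over decompositions $X=\sum_{i=1}^d\lambda_i u_iv_i^T$ with unit vectors $u_i,v_i$. Their main theorem [2, Theorem 2] identifies $G_g$ with the spectral function under two conditions:

1. $g$ is concave and nondecreasing on $(0,\infty)$;
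2. $t\mapsto g(e^t)$ is convex.

The SVD is one of the competing decompositions, so the task is to show that no other one is cheaper. This paper gives a direct proof of that fact. It makes three contributions.

First, we construct from any decomposition an explicit orthogonal matrix $W$ such that

$$|\lambda_i|\ \ge\ \sum_{j=1}^d W_{ji}^2\,\sigma_j(X),\qquad i=1,\dots,d. \tag{1}$$

Applying $g$ and summing over $i$ proves the theorem, without Condition 2. The whole argument is in Appendix A-A.

Second, we account for the value of $g$ at the origin, which the statement in [2] leaves unrestricted. We compute $G_g$ for every $g$ that satisfies Condition 1.

Third, we deduce the bi-linear representation, the equivalence of the regularized problems, and the subadditivity inequality that earlier short proofs take as their starting point.

*Notations:* Matrices are real, $\|\cdot\|$ is the Euclidean norm, and $e_i$ is the $i$th coordinate vector. For $X\in\mathbb R^{m\times n}$ we write $r$ for its rank and $\sigma_1\ge\sigma_2\ge\cdots$ for its singular values, zeros included. An integer $d$ with $1\le d\le\min\{m,n\}$ is fixed throughout. Penalties are defined on $[0,\infty)$ and are real-valued, except that the value $-\infty$ is allowed at $0$. We put $g(0^+)=\lim_{t\downarrow0}g(t)$ and $0\cdot(-\infty)=0$.

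## II. Related Work

### A. Variational Forms of Spectral Functions

The proof in [2] applies Schur's majorization theorem to two Gram matrices and then uses the characterization of majorization by convex functions. It finishes with Horn's inequality for the singular values of a product, which is where Condition 2 is needed. Fan *et al.* [3] obtained column-wise formulas for a discrete family of Schatten-$p$ quasi norms.

Valtonen Örnhag *et al.* [4, Theorem 1] proved the identity for all concave nondecreasing $g$ with $g(0)=0$, so it is already known that Condition 2 can be dropped. They apply the inequality

$$\sum_j g(\sigma_j(Y+Z))\le\sum_j g(\sigma_j(Y))+\sum_j g(\sigma_j(Z)) \tag{2}$$

repeatedly to the rank-one terms. This inequality goes back to Rotfel'd [5] and Thompson [6], and they quote it from Uchiyama [7]. Giampouras *et al.* [8] argue in the same way from [6] for $g(t)=t^p$.

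These deductions are brief because (2) carries the difficulty: it is equivalent to the identity being proved (see Corollary 1). The recent survey [9] obtains a refinement of (2) from Thompson's matrix triangle inequality and the Aujla–Bourin subadditivity theorem. The proofs of these two results in [9], [10] use the min-max principle.

### B. Majorization and Stochastic Matrices

Another proof can be assembled from textbook results. Order the $|\lambda_i|$ decreasingly. Mirsky's theorem on best low-rank approximation [11] and the triangle inequality for the nuclear norm give $\sum_{i>k}\sigma_i\le\sum_{i>k}|\lambda_i|$ for every $k$. The theorem on weak majorization and monotone concave functions [12, Ch. II] then applies.

The work closest to ours is that of Iglesias *et al.* [13]. For $X=UV^T$, they show that the vector with entries $(\|Ue_i\|^2+\|Ve_i\|^2)/2$ dominates $D\sigma$ for some doubly stochastic matrix $D$. They obtain $D$ from a quoted theorem on superstochastic matrices, conclude with Birkhoff's theorem, and treat $d>r$ by a separate matrix extension. By Horn's theorem on orthostochastic matrices [14], their result already implies that some $W$ satisfying (1) exists.

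Two ideas in our proof are classical. The use of the squared entries of an orthogonal matrix as Jensen weights is due to Schur [15]. For positive semidefinite decompositions ($u_i=v_i$, $\lambda_i\ge0$), relation (1) holds with equality and is familiar from the study of mixed quantum states [16]. A polar decomposition is also combined with an arithmetic–geometric mean step, for a different purpose, in [10, Proposition 2.11].

Our addition is the direct construction of $W$ for an arbitrary decomposition, as the polar factor of the average of its two factors. We have not found this construction in earlier work. Table I lists what each proof requires.

**TABLE I. Results used by each proof, besides the SVD and Euclidean geometry**

| Proof | Results used |
|---|---|
| Jia *et al.* [2] | Schur's theorem, convex functions and majorization, Horn's product inequality |
| Subadditivity [4], [8] | The Rotfel'd–Thompson inequality (2) |
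| Tail sums | Mirsky's theorem, nuclear norm triangle inequality, weak majorization theorem |
| Iglesias *et al.* [13] | A superstochasticity theorem, Birkhoff's theorem |
| This paper | Jensen's inequality for real numbers |

## III. The GUIG Function as a Spectral Function

### A. The Main Identity

**Definition 1** ([2])**.** *For $X\in\mathbb R^{m\times n}$ of rank $r\le d$, let*

$$G_g(X)=\inf\Big\{\sum_{i=1}^d g(|\lambda_i|)\ :\ X=\sum_{i=1}^d\lambda_iu_iv_i^T,\ \ \|u_i\|=\|v_i\|=1\Big\}. \tag{3}$$

**Theorem 1.** *Let $g$ be nondecreasing on $[0,\infty)$ and concave on $(0,\infty)$. For every $X$ of rank at most $d$,*

$$G_g(X)=\sum_{j=1}^d g(\sigma_j), \tag{4}$$

*and the SVD attains the infimum.*

*Proof.* See Appendix A-A. □

Continuity at the origin is not assumed. The theorem therefore covers $t^p$ for $0<p\le1$, the rank penalty $\mathbf 1_{t>0}$, and $\log t$ with $\log 0=-\infty$. It also covers $\min\{t,1\}$, which violates Condition 2.

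Equation (4) is the identity reached at the end of the proof in [2]. The statement of [2, Theorem 2] sums over $j\le r$ only, and so needs a convention at the origin. For example, $g(t)=1+t$ satisfies Conditions 1 and 2, but for $X=\operatorname{diag}(1,0)$ and $d=2$ we have $G_g(X)=3$ and $g(\sigma_1)=2$. The next result covers every possible value of $g(0)$.

**Theorem 2.** *Let $g$ be concave and nondecreasing on $(0,\infty)$, and put $c=\min\{g(0),g(0^+)\}$. Let $X$ have rank $r\le d$. If $X\ne0$ or $d\ge2$, then*

$$G_g(X)=\sum_{j=1}^r g(\sigma_j)+(d-r)\,c. \tag{5}$$

*Proof.* See Appendix A-B. □

In the excluded case $X=0$, $d=1$, the definition gives $G_g(X)=g(0)$. In all other cases, the formula $G_g(X)=\sum_{j\le r}g(\sigma_j)$ holds exactly when $d=r$ or $c=0$. The latter includes every nonnegative penalty with $g(0)=0$. Thus [2, Theorem 2] is recovered in every case in which it is true.

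Theorem 1 also yields the inequality on which [4] and [8] depend.

**Corollary 1** (Rotfel'd, Thompson)**.** *If $g$ is as in Theorem 1 and $g(0)=0$, then (2) holds for all $Y,Z\in\mathbb R^{m\times n}$.*

*Proof.* We may assume that $d=\operatorname{rank}Y+\operatorname{rank}Z$ is positive. Appending zero rows and columns changes neither side of (2), so we may also assume $d\le\min\{m,n\}$. The SVDs of $Y$ and $Z$ together form a $d$-term decomposition of $Y+Z$, whose cost is the right side of (2). By (4), this cost is at least the left side. □

### B. Bi-linear Representation

Suppose that $g_1$ and $g_2$ satisfy

$$g(z)=\min_{a,b\ge0,\ ab=z}\ \big(g_1(a)+g_2(b)\big)\qquad\text{for all } z\ge0. \tag{6}$$

For $U\in\mathbb R^{m\times d}$ and $V\in\mathbb R^{n\times d}$, put

$$R(U,V)=\sum_{i=1}^d\big(g_1(\|Ue_i\|)+g_2(\|Ve_i\|)\big).$$

The next two theorems correspond to [2, Theorems 3 and 4], and they follow from the main identity essentially as they do there.

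**Theorem 3.** *Let $g$ be as in Theorem 1 and assume (6). For every $X$ of rank at most $d$,*

$$\sum_{j=1}^d g(\sigma_j)=\min_{X=UV^T}R(U,V). \tag{7}$$

*Proof.* See Appendix A-C. □

**Example 1** ([2])**.** *Let $0<p\le1$ and $1/p=1/p_1+1/p_2$ with $p_1,p_2>0$. By the weighted arithmetic–geometric mean inequality, (6) holds for $g(z)=z^p$, $g_1(a)=\frac p{p_1}a^{p_1}$ and $g_2(b)=\frac p{p_2}b^{p_2}$. It also holds for $g=\mathbf 1_{t>0}$ with $g_1=g_2=g/2$, and for $g=g_1=g_2=\log$.*

### C. Regularized Problems

Given a loss $f:\mathbb R^{m\times n}\to\mathbb R$, define

$$\mathcal F(X)=f(X)+\sum_{j=1}^d g(\sigma_j(X)),\qquad F(U,V)=f(UV^T)+R(U,V),$$

where $X$ ranges over the matrices of rank at most $d$.

**Theorem 4.** *Under the hypotheses of Theorem 3, $\mathcal F$ and $F$ have the same infimum. If $(U,V)$ minimizes $F$, then $UV^T$ minimizes $\mathcal F$. Every minimizer of $\mathcal F$ has a factorization that minimizes $F$.*

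*Proof.* By (7), $\mathcal F(X)=\min_{UV^T=X}F(U,V)$, with the minimum attained. The products $UV^T$ are exactly the matrices of rank at most $d$. These two facts give all three claims. □

## IV. Conclusion

One polar decomposition shows that each coefficient of a rank-one decomposition dominates, in absolute value, an average of the singular values, with doubly stochastic weights. Jensen's inequality then identifies the GUIG function with the spectral penalty. No eigenvalue inequality, majorization theorem or induction is involved, and the Rotfel'd–Thompson inequality comes out as a consequence.

## Appendix A: Proofs

### A. Proof of Theorem 1

We use three elementary facts.

- **(a)** For vectors $x,y$, we have $\langle x,y\rangle\le\|\frac{x+y}2\|^2$. The difference of the two sides is $\|\frac{x-y}2\|^2$.
- **(b)** *Polar decomposition.* Every square matrix can be written as $C=WH$ with $W$ orthogonal and $H$ symmetric. From an SVD $C=LDM^T$, take $W=LM^T$ and $H=MDM^T$.
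- **(c)** *Jensen's inequality.* If $x_j\ge0$, $t_j\ge0$ and $\sum_jt_j=1$, then $g(\sum_jt_jx_j)\ge\sum_jt_jg(x_j)$. Points $x_j=0$ are allowed, since $g(0)\le g(0^+)$ makes $g$ concave on all of $[0,\infty)$.

*Proof.* Since $r\le d\le\min\{m,n\}$, there is an SVD $X=P\Sigma Q^T$ with $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_d)$, where $P$ and $Q$ each have $d$ orthonormal columns. It is admissible in (3) and costs $\sum_{j=1}^d g(\sigma_j)$.

Let $X=\sum_{i=1}^d\lambda_iu_iv_i^T$ be any admissible decomposition. After changing the signs of some $u_i$, we may assume $\lambda_i\ge0$. Let $A$ and $B$ be the $d\times d$ matrices with columns

$$Ae_i=\sqrt{\lambda_i}\,P^Tu_i,\qquad Be_i=\sqrt{\lambda_i}\,Q^Tv_i .$$

Then $AB^T=P^TXQ=\Sigma$. The $i$th columns of $A$ and $B$ have norm at most $\sqrt{\lambda_i}$, and hence so does the $i$th column of $C=(A+B)/2$.

Write $C=WH$ as in (b), and let $w_i=We_i$. Since $C^TW=H=W^TC$, we have $\|C^Tw_i\|=\|Ce_i\|$. By (a),

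$$\sum_{j=1}^d W_{ji}^2\,\sigma_j=w_i^T\Sigma w_i=\langle A^Tw_i,B^Tw_i\rangle\le\|C^Tw_i\|^2=\|Ce_i\|^2\le\lambda_i .$$

This is (1). The numbers $W_{ji}^2$ sum to one along every row and every column. Monotonicity and (c) therefore give

$$\sum_{i=1}^d g(\lambda_i)\ \ge\ \sum_{i=1}^d g\Big(\sum_{j=1}^d W_{ji}^2\sigma_j\Big)\ \ge\ \sum_{i=1}^d\sum_{j=1}^d W_{ji}^2\,g(\sigma_j)\ =\ \sum_{j=1}^d g(\sigma_j).\qquad\square$$

### B. Proof of Theorem 2

*Proof.* Replacing $g(0)$ by $c$ gives a function $\tilde g\le g$ that satisfies the hypotheses of Theorem 1. Hence $G_g(X)\ge G_{\tilde g}(X)$, and $G_{\tilde g}(X)$ is the right side of (5).

For the reverse inequality, put $k=d-r$ and $S=\sum_{j\le r}g(\sigma_j)$. The SVD gives $G_g(X)\le S+k\,g(0)$. It remains to show that $G_g(X)\le S+k\,g(0^+)$ when $k\ge1$.

If $X\neq0$, take the $r$ nonzero terms of the SVD and split the first into $k+1$ parallel terms with coefficients $\sigma_1-k\varepsilon,\varepsilon,\dots,\varepsilon$, where $0<\varepsilon<\sigma_1/k$. This decomposition costs at most $S+k\,g(\varepsilon)$.

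If $X=0$ and $d\ge2$, use a single pair of unit vectors with the $d$ coefficients $-(d-1)\varepsilon,\varepsilon,\dots,\varepsilon$. Here $S=0$ and $k=d$, and the cost is at most $d\,g((d-1)\varepsilon)$.

In both cases, letting $\varepsilon\downarrow0$ gives the required bound. □

### C. Proof of Theorem 3

*Proof.* A factorization $X=UV^T$ gives an admissible decomposition with $\lambda_i=\|Ue_i\|\,\|Ve_i\|$, where arbitrary unit vectors are used for zero columns. By (6) and Theorem 1,

$$R(U,V)\ge\sum_{i=1}^d g(\lambda_i)\ge\sum_{j=1}^d g(\sigma_j).$$

For equality, let $(a_j,b_j)$ attain the minimum in (6) at $z=\sigma_j$. With $P$ and $Q$ as in Appendix A-A, put $U=P\operatorname{diag}(a_1,\dots,a_d)$ and $V=Q\operatorname{diag}(b_1,\dots,b_d)$. Then $UV^T=X$ and $R(U,V)=\sum_{j=1}^d g(\sigma_j)$. □
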